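\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Ordered slabs for a short proof of the expressivity of neural operator samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guo, Li and Zhang that a universal class of neural operators can sample the invariant measures of a compact family of stochastic differential equations, uniformly in the $2$-Wasserstein distance. We approximate the invariant measures by finitely many atoms, sort the atoms by their first coordinate, and move one slab of the Gaussian to each atom along straight lines. Because of the ordering the slabs never meet, so the motion is generated by an explicit, globally Lipschitz velocity field. The proof needs no densities, conditional expectations, continuity equation, velocity cutoff or stopping times. Its Gr\"onwall estimate also gives a brief proof of their resolution invariance theorem.
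\end{abstract}

\noindent\textbf{Keywords.} neural operators, invariant measures, continuous normalizing flows, universal approximation

\smallskip
\noindent\textbf{MSC 2020.} 60H10, 65C05, 68T07

\section{Introduction}\label{sec:intro}

Equilibrium averages for a stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX=b(X)\,dt+\sigma(X)\,dW,\qquad X\in\R^d,
\end{equation}
are computed from samples of its invariant measure $\mu_a$, where $a=(b,\sigma)$. When many coefficient pairs are of interest, one would like a single sampler to serve all of them. Guo, Li and Zhang \cite{GLZ} build such a sampler by letting a neural operator \cite{Lu,Kovachki} map $a$ to the velocity field of a continuous normalizing flow \cite{Chen}. Their main theorem \cite[Theorem~5.1]{GLZ} says that if the operator class is universal on compact domains, then one model approximates $\mu_a$ in $W_2$ for all $a$ in a given compact family.

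The difficulty is to find a target velocity that is continuous in $a$, has a stable flow, and carries the Gaussian close to $\mu_a$. In \cite{GLZ} this is a smoothed flow matching field \cite{Lipman}, a quotient of two integrals against a truncation of $\mu_a$. Its moments, growth and derivatives are estimated, and the law of its flow is identified through the continuity equation. The field is then cut off in space, and two exit time arguments control the cutoff and the network error. Global Lipschitz bounds for Gaussian interpolations \cite{Benton,Gao} could replace the cutoff, but they require conditional covariance estimates, and the continuity equation would remain.

There is a more elementary way to move a measure, which is to cut it into pieces. For one pair of measures, Duprez, Morancey and Rossi \cite{DMR} steer cells with a Lipschitz field, and Ruiz-Balet and Zuazua \cite{RZ} steer slabs to points with a neural ODE. Both neglect thin layers between the pieces. See \cite{ACZL} for general universality criteria for flows. For a continuous family of targets, the closest construction is that of Furuya, Nelsen and Cole \cite[Theorem~3.6]{FNC}. They quantize the targets by a partition of unity, divide $[0,1]$ according to the resulting weights, and smooth the jumps. We use this device as well. It produces a transport map, and not a velocity field. Related results on families of maps are in \cite{LS,VFM}.

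We observe that the step from a map to a flow takes one formula once the atoms are \textbf{sorted by their first coordinate}. The reason is the familiar fact that straight paths between monotonically matched points of the line do not cross, as in displacement interpolation \cite{McCann}. The contributions are the following.
\begin{itemize}
\item We write down a globally Lipschitz target velocity \eqref{eq:field}. Its continuity in $a$ is visible from the formula. Off a set of small probability its trajectories are explicit line segments, so its terminal law can be read off.
\item We deduce the expressivity theorem from one deterministic Gr\"onwall estimate. We also determine which dependence the growth constant in its hypothesis may have. It may depend on everything except the radius of the approximation domain. This is less than the proof in \cite{GLZ} requires, and with unrestricted dependence the statement is false.
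\item We obtain the resolution invariance theorem \cite[Theorem~6.1]{GLZ} from the same estimate and compactness.
\end{itemize}

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:express} treats expressivity, and Section~\ref{sec:resolution}, which is not needed for it, treats resolution invariance. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setting}\label{sec:setup}

The coefficients $a=(b,\sigma)$ belong to $\mathcal X=C(\R^d;\R^d)\times C(\R^d;\R^{d\times d_W})$, with the metrizable topology of locally uniform convergence. Put $A_a=\sigma\sigma^\top$ and
\[
\cL_a\varphi=b\cdot\nabla\varphi+\tfrac12\operatorname{Tr}(A_aD^2\varphi).
\]
Fix $\nu,\lambda,M>0$ and $p_0>2$. As in \cite{GLZ}, the admissible class $\cA=\cA(\nu,p_0,\lambda,M)$ consists of the $a\in\mathcal X$ such that
\begin{equation}\label{eq:class}
A_a(x)\succeq\nu I,\qquad
\langle b(x),x\rangle+\tfrac12(p_0-1)\operatorname{Tr}A_a(x)\le-\lambda|x|^2+M
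\qquad(x\in\R^d).
\end{equation}
For $a\in\cA$, the invariant measure $\mu_a$ is the unique probability measure with
\begin{equation}\label{eq:stationary}
\int\cL_a\varphi\,d\mu_a=0\qquad\text{for all }\varphi\in C_c^2(\R^d).
\end{equation}
By mollification, it is equivalent to test against $C_c^\infty$. That $\mu_a$ is well defined is classical, and is presupposed by the statement of the theorem; see \cite{BKRS} and, for the probabilistic theory with merely continuous coefficients, \cite{SV,Bhattacharya} and \cite[Theorem~4.9.17]{EK}. We use no other fact about \eqref{eq:sde}.

Throughout, $Z$ has the standard Gaussian law $\gamma$ on $\R^d$, $\overline B_R$ is the closed ball of radius $R$ about $0$, and $\|X\|_2=(\E|X|^2)^{1/2}$. The distance $W_2(\mu,\mu')$ is the infimum of $\|X-X'\|_2$ over all couplings of $X\sim\mu$ and $X'\sim\mu'$.

Call a field $u:\R^d\times[0,1]\to\R^d$ \emph{$C$-regular} if it is continuous, is Lipschitz in $x$ on each set $\overline B_R\times[0,1]$, and satisfies $|u(x,t)|\le C(1+|x|)$. Then $\dot X_t=u(X_t,t)$, $X_0=Z$, has a unique solution on $[0,1]$, and Gr\"onwall's inequality gives
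\begin{equation}\label{eq:growth}
1+|X_t|\le e^C(1+|Z|).
\end{equation}
We write $T(u)$ for the law of $X_1$. A model $\cN_\theta$ assigns a field to each $a$, and its output law is
\[
\hat\mu_{a,\theta}=T(\cN_\theta(a)).
\]

\section{Expressivity of the neural operator sampler}\label{sec:express}

\subsection{Two properties of the invariant measure}

The SDE enters only through the following lemma. Its proof is the usual Lyapunov and tightness argument, which is also used in \cite{GLZ}. Weak continuity is enough for our purposes.

\begin{lemma}[Moments and weak continuity]\label{lem:measure}
We have $M_*:=\sup_{a\in\cA}\int|x|^{p_0}\,d\mu_a<\infty$. For each bounded continuous $\psi$, the function $a\mapsto\int\psi\,d\mu_a$ is continuous on $\cA$.
\end{lemma}

\subsection{An explicit velocity field from ordered slabs}\label{sec:slabs}

Fix $\eps\in(0,1)$, and choose $S>0$ with $M_*S^{2-p_0}\le\eps^2$. Cover $\overline B_S$ by finitely many open balls of radius $\eps$ with centers in $\overline B_S$. Add the open set $\{|x|>S\}$, and assign it the center $0$. List all the centers, with repetitions allowed, as $y_1,\dots,y_N$ in order of their first coordinates:
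\begin{equation}\label{eq:order}
y_1^1\le y_2^1\le\dots\le y_N^1 .
\end{equation}
Let $\psi_1,\dots,\psi_N$ be a continuous partition of unity subordinate to this cover of $\R^d$, and set
\[
w_i(a)=\int\psi_i\,d\mu_a,\qquad c_i=c_i(a)=w_1(a)+\dots+w_i(a),\qquad c_0=0.
\]
Let $\Phi$ be the standard normal distribution function. The slab $\{z:c_{i-1}<\Phi(z^1)\le c_i\}$ has Gaussian mass $w_i(a)$. We want its points to move along the segments
\[
t\mapsto s_tz+ty_i,\qquad s_t=1-(1-\eps)t\in[\eps,1].
\]
To soften the edges of the slabs, take $h=\eps^2/(8NS^2)$ and the trapezoids
\[
\beta_i^a(u)=\min\bigl\{1,\ (u-c_{i-1})_+/h,\ (c_i-u)_+/h\bigr\}.
\]
Thus $\beta_i^a$ vanishes outside $(c_{i-1},c_i)$, and $\beta_i^a(u)=1$ if $c_{i-1}+h\le u\le c_i-h$. The target velocity is
\begin{equation}\label{eq:field}
v^a(x,t)=\frac{g^a(x,t)-(1-\eps)x}{s_t},\qquad
g^a(x,t)=\sum_{i=1}^N\beta_i^a(u_i)\,y_i,\qquad
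u_i=\Phi\Bigl(\frac{x^1-ty_i^1}{s_t}\Bigr).
\end{equation}
The $i$-th term traces $x$ back along the segment aimed at $y_i$ and tests whether the starting point lies in the $i$-th slab.

\begin{proposition}[Slab flow]\label{prop:slab}
The map $(a,x,t)\mapsto v^a(x,t)$ is continuous on $\cA\times\R^d\times[0,1]$. There is $L<\infty$ such that, for all $a\in\cA$, the field $v^a$ is $L$-regular and globally $L$-Lipschitz in $x$. Moreover,
\[
W_2(T(v^a),\mu_a)\le(3+\sqrt d)\,\eps\qquad(a\in\cA).
\]
\end{proposition}

\subsection{Expressivity of the operator approximation}

Let $K\subset\cA$ be compact. The hypothesis on the model class is the universal approximation property of \cite[Assumption~5.1]{GLZ}, which we state with the order of the quantifiers made explicit.

\begin{assumption}[Universality on compact domains]\label{ass:uap}
Let $\Psi:K\times\R^d\times[0,1]\to\R^d$ be continuous, with $|\Psi(a,x,t)|\le C_{\rm env}(1+|x|)$ for some $C_{\rm env}<\infty$, and let $\delta>0$. Then there is $C<\infty$ such that, for every $R>0$, some parameter $\theta$ satisfies:
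\begin{enumerate}[(a)]
\item $|\cN_\theta(a)(x,t)-\Psi(a,x,t)|\le\delta$ on $K\times\overline B_R\times[0,1]$;
\item $\cN_\theta(a)$ is $C$-regular for every $a\in K$.
\end{enumerate}
\end{assumption}

One estimate transfers accuracy from fields to laws.

\begin{lemma}[Local stability]\label{lem:stability}
For all $C,\eps>0$ there is a radius $R=R(C,\eps)$ with the following property. Let $u,\hat u$ be $C$-regular. Suppose that on $\overline B_R\times[0,1]$ the field $u$ is $L$-Lipschitz in $x$ and $|u-\hat u|\le\delta$. Then
\[
W_2(T(u),T(\hat u))\le e^L\delta+\eps .
\]
\end{lemma}

Together with Proposition~\ref{prop:slab}, this gives the main result.

\begin{theorem}[Sampler expressivity; {\cite[Theorem~5.1]{GLZ}}]\label{thm:main}
Let $K\subset\cA(\nu,p_0,\lambda,M)$ be compact, and let Assumption~\ref{ass:uap} hold. For each $\eta>0$, some parameter $\theta$ satisfies
\[
\sup_{a\in K}W_2(\hat\mu_{a,\theta},\mu_a)<\eta .
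\]
\end{theorem}

The statement in \cite{GLZ} also names three auxiliary constants $S,\alpha,R$ of the construction there. They do not occur in its conclusion.

\begin{remark}[The growth constant]\label{rem:constant}
In \cite[Assumption~5.1(b)]{GLZ}, the constant $C$ is said to depend on ``the chosen parameters''. The proof there applies \cite[Proposition~5.4]{GLZ} with a growth constant $C_{\alpha,S}$ that is fixed before $R$, $\delta$ and $\theta$. The hypothesis as used there implies Assumption~\ref{ass:uap}, by restricting $\Psi$ to a ball. We ask for less, since our $C$ may also depend on $\Psi$ and $\delta$.

The phrase cannot mean that $C$ depends freely on $\theta$, because the theorem would then be false; see Appendix~\ref{app:example}. If only such a bound is known for a class, one can project the output onto the ball of radius $C_{\rm env}(1+|x|)$. This projection is $1$-Lipschitz and fixes $\Psi$, so it preserves (a) and gives (b) with $C=C_{\rm env}$.
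\end{remark}

\section{Resolution Invariance}\label{sec:resolution}

Lemma~\ref{lem:stability} also applies to the attention sampler of \cite[Sections~4 and~6]{GLZ} with fixed weights. That sampler sees $a$ through $m$ independent sensor embeddings with common law $\rho_a$ on $\R^{d_e}$, and depends only on their empirical measure $\hat\rho_{a,m}$. For a sensor law $\rho$, its velocity is
\[
u_\rho(x,t)=\operatorname{Decoder}(\operatorname{Encoder}(\rho),x,t).
\]
The decoder is continuous. The encoder starts from a fixed array and performs finitely many operations. Each is either a continuous map of finite dimensional arrays or a cross attention head
\begin{equation}\label{eq:head}
(q,\rho)\longmapsto\frac{\int\exp(\langle q,Py\rangle)\,Qy\,\rho(dy)}{\int\exp(\langle q,Py\rangle)\,\rho(dy)},
\end{equation}
with fixed matrices $P,Q$. The hypotheses are those of \cite[Assumption~6.1]{GLZ}.

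\begin{assumption}\label{ass:sensor}
\begin{enumerate}[({A}1)]
\item The laws $\rho_a$, $a\in K$, are supported in one compact set $K_e$.
\item There are constants $C$ and $L_R$, $R>0$, such that $u_\rho$ is $C$-regular and is $L_R$-Lipschitz in $x$ on $\overline B_R\times[0,1]$, whenever $\rho$ is $\rho_a$ or a realization of $\hat\rho_{a,m}$ for some $a\in K$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem~6.1]{GLZ}}]\label{thm:resolution}
Under Assumption~\ref{ass:sensor},
\[
\lim_{m\to\infty}\ \sup_{a\in K}\ \E\,W_2\bigl(T(u_{\hat\rho_{a,m}}),T(u_{\rho_a})\bigr)=0 .
\]
\end{theorem}

The proof in \cite{GLZ} propagates Lipschitz bounds through the layers. We use only that $\rho\mapsto T(u_\rho)$ is continuous on a compact set of measures.

\section{Conclusion}

The expressivity theorem needs some stable flow to $\mu_a$ that varies continuously with $a$, and ordered slabs provide one in closed form. The argument uses only weak continuity of the targets and uniform integrability of their second moments, so it applies to any family with these two properties. Like the original theorem, it is an existence result. The number of atoms grows exponentially with $d$, and we make no claim that flow matching training finds this field. Whether a particular architecture satisfies Assumption~\ref{ass:uap} is a separate question.

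\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Stationary measures}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Write $p=p_0$. The function $V(x)=|x|^p$ is $C^2$, and $D^2V\preceq p(p-1)|x|^{p-2}I$. By \eqref{eq:class},
\[
\cL_aV\le p|x|^{p-2}(M-\lambda|x|^2)\le H-\lambda V
\]
for a constant $H=H(p,\lambda,M)\ge0$. The function $\varphi_n=-\frac n3(1-V/n)_+^3$ belongs to $C_c^2$ and is a concave function of $V$, so $\cL_a\varphi_n\le(1-V/n)_+^2\,\cL_aV$. Hence \eqref{eq:stationary} gives
\[
\lambda\int(1-V/n)_+^2\,V\,d\mu_a\le H .
\]
By monotone convergence, $M_*\le H/\lambda$.

Now let $a_n\to a$ in $\cA$. The moment bound makes $(\mu_{a_n})$ tight. For $\varphi\in C_c^2$, the functions $\cL_{a_n}\varphi$ converge uniformly to the bounded continuous function $\cL_a\varphi$. Every weak limit point of $(\mu_{a_n})$ therefore satisfies \eqref{eq:stationary} for $a$, and so equals $\mu_a$. Thus $\mu_{a_n}\to\mu_a$ weakly.
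\end{proof}

\subsection{The slab velocity}

\begin{proof}[Proof of Proposition~\ref{prop:slab}]
\emph{Step 1: the slabs do not meet.}
At most one of the numbers $\beta_i^a(u_i)$ in \eqref{eq:field} is nonzero. Indeed, if $i<j$, then $u_j\le u_i$ by \eqref{eq:order}, whereas two nonzero values would give $u_i<c_i\le c_{j-1}<u_j$. In particular $|g^a|\le S$.

The $c_i$ are continuous in $a$ by Lemma~\ref{lem:measure}, so \eqref{eq:field} is jointly continuous. Since $\Phi$ is $1$-Lipschitz, $\beta_i^a$ is $h^{-1}$-Lipschitz and $s_t\ge\eps$, the growth and Lipschitz bounds hold with $L=\eps^{-1}\bigl(1+S+NS/(h\eps)\bigr)$.

\smallskip
\emph{Step 2: the trajectories.}
The equation $\dot X_t=v^a(X_t,t)$, $X_0=Z$, is equivalent to
\begin{equation}\label{eq:rescaled}
\frac{d}{dt}\,\frac{X_t}{s_t}=\frac{g^a(X_t,t)}{s_t^2},\qquad X_0=Z.
\end{equation}
Since $\frac d{dt}(t/s_t)=s_t^{-2}$ and $|g^a|\le S$, integration gives $|X_1-\eps Z|\le S$.

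The variable $U=\Phi(Z^1)$ is uniform on $(0,1)$. Let $i$ be the random index with $c_{i-1}<U\le c_i$, and put $Y=y_i$. Then $Y$ has law $\mu_a'=\sum_jw_j(a)\delta_{y_j}$. Outside an event of probability at most $2Nh$ we have $\beta_i^a(U)=1$. In that case, along the segment $s_tZ+ty_i$ we have $u_i=U$, and hence $g^a=y_i$ by Step~1. The segment therefore solves \eqref{eq:rescaled}, and uniqueness gives $X_1=\eps Z+Y$. On the exceptional event we still have $|X_1-\eps Z-Y|\le2S$. Consequently
\[
W_2(T(v^a),\mu_a')\le\|X_1-Y\|_2\le\eps\sqrt d+2S\sqrt{2Nh}=(\sqrt d+1)\,\eps .
\]

\emph{Step 3: the atoms.}
The measure $\sum_j\psi_j(x)\mu_a(dx)\,\delta_{y_j}(dy)$ couples $\mu_a$ and $\mu_a'$. Where $\psi_j(x)>0$, either $|x-y_j|<\eps$, or $|x|>S$ and $y_j=0$. Thus
\[
W_2^2(\mu_a,\mu_a')\le\eps^2+\int_{|x|>S}|x|^2\,d\mu_a\le\eps^2+M_*S^{2-p_0}\le2\eps^2 .
\]
The triangle inequality finishes the proof.
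\end{proof}

\subsection{Stability and neural approximation}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Choose $r>0$ with $2e^C\|(1+|Z|)\mathbf 1_{\{|Z|>r\}}\|_2\le\eps$, and put $R=e^C(1+r)$. Let $X$ and $\hat X$ be the trajectories of $u$ and $\hat u$ that start at $Z$. If $|Z|\le r$, both remain in $\overline B_R$ by \eqref{eq:growth}. Then
\[
|X_t-\hat X_t|\le\delta+L\int_0^t|X_\tau-\hat X_\tau|\,d\tau,
\]
so $|X_1-\hat X_1|\le e^L\delta$. If $|Z|>r$, then \eqref{eq:growth} gives $|X_1-\hat X_1|\le2e^C(1+|Z|)$. Hence $\|X_1-\hat X_1\|_2\le e^L\delta+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eps\in(0,1)$ with $(5+\sqrt d)\eps<\eta$, and take $v^a$ and $L$ from Proposition~\ref{prop:slab}. Apply Assumption~\ref{ass:uap} with $\Psi(a,x,t)=v^a(x,t)$ and $\delta=e^{-L}\eps$. It gives a constant $C$, which we may increase so that $C\ge L$. Let $\theta$ be the parameter it provides for the radius $R(C,\eps)$ of Lemma~\ref{lem:stability}. For every $a\in K$,
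\[
W_2(\hat\mu_{a,\theta},\mu_a)
\le W_2\bigl(T(\cN_\theta(a)),T(v^a)\bigr)+W_2(T(v^a),\mu_a)
\le2\eps+(3+\sqrt d)\eps<\eta .\qedhere
\]
\end{proof}

\subsection{The growth constant cannot be unrestricted}\label{app:example}

We give the example announced in Remark~\ref{rem:constant}. For $n\ge1$, put $\chi_n(x)=\min\{1,(|x|-n)_+\}$ and choose $\kappa_n>0$ with
\[
e^{\kappa_n}\|Z\mathbf 1_{\{|Z|\ge n+1\}}\|_2\ge\sqrt d+1 .
\]
Consider the models
\[
\cN_{(n,G)}(a)(x,t)=(1-\chi_n(x))\,G(a,x,t)+\chi_n(x)\,\kappa_nx,
\]
where $G:\mathcal X\times\R^d\times[0,1]\to\R^d$ is bounded, continuous and uniformly Lipschitz in $x$. By the Stone--Weierstrass theorem, such $G$ approximate every continuous function on $K\times\overline B_R\times[0,1]$, for any compact $K$. Taking $n\ge R$ gives part (a) of Assumption~\ref{ass:uap}. Part (b) holds with a constant that depends on $\theta=(n,G)$.

However, a trajectory with $|Z|\ge n+1$ equals $e^{\kappa_nt}Z$. Every model therefore has $\|X_1\|_2\ge\sqrt d+1$, and so $W_2(\hat\mu_{a,\theta},\gamma)\ge1$. The Ornstein--Uhlenbeck pair $a=(-x,\sqrt2I)$ lies in $\cA(2,p_0,1,(p_0-1)d)$ and has $\mu_a=\gamma$. Thus the conclusion of Theorem~\ref{thm:main} fails for this class with $K=\{a\}$.

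\subsection{Resolution invariance proof}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}]
Let $(f_j)_{j\ge1}$ be dense in the unit ball of $C(K_e)$. The probability measures on $K_e$ form a compact space under weak convergence, metrized by
\[
D(\rho,\rho')=\sum_{j\ge1}2^{-j}\Bigl|\int f_j\,d\rho-\int f_j\,d\rho'\Bigr| .
\]
An average of $m$ independent copies of a variable bounded by $1$ has variance at most $1/m$. Hence $\E D(\hat\rho_{a,m},\rho_a)\le m^{-1/2}$ for all $a\in K$.

Let $\mathcal Q$ be the closure of the set of measures in (A2). The head \eqref{eq:head} is jointly continuous, because its integrands depend continuously on $q$ in the uniform norm on $K_e$ and its denominator is positive. So $(\rho,x,t)\mapsto u_\rho(x,t)$ is continuous, and the bounds in (A2) extend to $\mathcal Q$. If $\rho_n\to\rho$ in $\mathcal Q$, then $u_{\rho_n}\to u_\rho$ locally uniformly, and Lemma~\ref{lem:stability} gives $T(u_{\rho_n})\to T(u_\rho)$ in $W_2$.

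As $\mathcal Q$ is compact, $\rho\mapsto T(u_\rho)$ is uniformly continuous on $\mathcal Q$, and its image has finite diameter $\Delta$. Given $\eps>0$, choose $\kappa>0$ such that measures in $\mathcal Q$ at distance less than $\kappa$ have images within $\eps$. By Markov's inequality,
\[
\sup_{a\in K}\E\,W_2\bigl(T(u_{\hat\rho_{a,m}}),T(u_{\rho_a})\bigr)\le\eps+\frac{\Delta}{\kappa\sqrt m}.
\]
Let $m\to\infty$ and then $\eps\to0$.
\end{proof}

\end{document}
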